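# Which Instance Should Be Powered Down? A Fourth-Root Delay Law for DASA with Exponential Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Auto Scaling Algorithm (DASA) supplements $n_0$ legacy servers with virtual instances, each tied to its own threshold. Read with fixed indices, the thresholds power down the newest instance, even if it is working while an older one is still in setup. The standard Markov chain for DASA cancels a setup instead. We show that the apparently wasteful fixed-index rule is better by an unbounded factor. We assume Poisson arrivals (rate $\lambda$), exponential service and setup times (rates $\mu$ and $\alpha$), no limit on instances or buffer, $\alpha\le\mu$, and $\lambda\alpha\ge\mu^2$. For every $n_0$, the fixed-index rule has mean waiting time $O(\lambda^{-1/2}(\alpha\mu)^{-1/4})$. If $n_0\le\lambda/\mu$, no rule for choosing the instance to power down achieves a smaller order. If $n_0\le\lambda/\mu-\sqrt{\lambda/\mu}$, cancelling setups first gives waiting time $\Omega((\lambda\alpha)^{-1/2})$. In that range the fixed-index rule also has lower operation cost once $\mu/\alpha$ is large.

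## 1 Introduction

Mobile operators can extend a legacy core network with Virtualized Network Function (VNF) instances that are powered only when needed. An instance needs a setup time, often much longer than a service time, during which it incurs cost and serves nothing. Ren, Phung-Duc, and Chen [1] proposed DASA for this setting and computed its delay and cost.

DASA powers up the $i$-th instance when the number of jobs reaches $n_0+i$, and powers it down when that number falls back. Since setup times are random, instance $i+1$ may become active before instance $i$. The thresholds then have two readings.

- **Fixed-index (FI) rule.** Instances keep their indices. At scale-in the highest index is powered down, whether it is active or in setup.
- **Cancel-first (CF) rule.** Instances are relabelled so that the active ones come first. An active instance is powered down only if there is no setup to cancel.

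The Markov chain solved in [1] describes CF. This looks harmless, because FI discards working capacity while jobs wait.

In this paper, we ask how much the choice matters and which choice is best. Let $\rho=\lambda/\mu$ and $\theta=\mu/\alpha$. We consider the exponential model without capacity limits, with $1\le\theta\le\rho$ and $n_0\le\rho-\sqrt\rho$. The mean queue length is then at least of order $\sqrt\rho\,\theta^{1/2}$ under CF, but of order $\sqrt\rho\,\theta^{1/4}$ under FI. No other scale-in rule improves the latter order.

Section 2 gives background, Section 3 reviews earlier work, and Section 4 lists the contributions. Section 5 contains the model, theorems, and proofs. Section 6 discusses their implications, and Section 7 concludes.

## 2 Background

### 2.1 The Scale-In Procedure

Suppose that instance 1 is in setup, instance 2 is active, and a job departs. CF cancels the setup and keeps instance 2. FI powers down instance 2 and continues the setup. If instance 2 holds a job, that job moves to the server that has just become free. The chain in [1] makes the same transfer when a legacy server becomes free. Both rules leave one instance powered.

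### 2.2 Why Discarding Capacity Can Help

The following picture is intuition and is not used in the proofs. Under CF, capacity keeps rising as long as any job waits. It overshoots the load, the queue empties, and many instances are then lost in quick succession. The resulting shortage builds the next long queue.

Under FI, active instances are interleaved with instances in setup. Capacity is released gradually while the queue shrinks, which damps the oscillation.

## 3 Related Work

Gandhi, Harchol-Balter, and Adan [2] obtained a product form for CF with infinitely many servers and $n_0=0$. Its mean queue length has order $\sqrt{\rho\theta}$ in our parameter range. Carlsson and Eager [3] gave a product form with a limit on simultaneous setups. Finite systems were solved in [4], [5] and, with a legacy block, in [1]. These solutions count the active servers but do not record their order.

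Williams, Wang, and Harchol-Balter [6] determined the mean queue length up to constant factors for long deterministic setups and large loads. Its setup term has order $\theta\sqrt\rho$. Deterministic setups finish in order, so FI and CF coincide in that model.

Other policies change the number of powered servers. Examples are hysteresis [7], permanently powered servers [8], and setups that are never cancelled [9]. Recency has also been used to choose which *idle* server receives a job [10], [11]. FI keeps no idle instance and uses recency to choose between active and unfinished instances. We know of no earlier analysis of this choice.

## 4 Challenges and Contributions

- **The state of FI is a binary word.** With $k$ powered instances there are $2^k$ configurations, so the recursion of [1] does not apply. We obtain the order of the delay without solving the chain (Theorem 1).
- **The powered instances are a biased sample.** Their own activations affect how long they survive. We use an interchange argument to show that young active instances rarely cluster. We combine it with a recursion over the depth of the capacity shortage.
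- **A competing rule may use the whole past and know $\lambda$.** We prove a matching lower bound for all such rules (Theorem 2) and a larger one for CF (Theorem 3).

The cutting of paths at stopping times and the comparison with random walks are in the spirit of [6]. The proof of Theorem 3 adapts Sturm's comparison argument for oscillating equations.

## 5 Analysis of the Scale-In Rules

### 5.1 System Model

There are $n_0$ legacy servers that are always on. Jobs arrive in a Poisson stream of rate $\lambda$ and have exponential service times of rate $\mu$. With $L$ jobs present, exactly $Y=(L-n_0)^+$ instances are powered. The limits $k$ and $K$ of [1] are infinite.

An arrival that raises $Y$ powers up an instance, which becomes active after an independent exponential time of rate $\alpha$. A departure that lowers $Y$ powers down one instance. A *scale-in rule* selects this instance, possibly using the past and independent randomization. Jobs may be moved between servers.

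**Table 1. List of notations**

| Symbol | Meaning |
|---|---|
| $Q$ | instances in setup, equal to the number of waiting jobs |
| $Z$ | capacity: $n_0$ plus the number of active instances |
| $I=(n_0-L)^+$ | idle legacy servers |
| $B=Z-I$ | busy servers, so that $L=B+Q$ |
| $X=(\rho-Z)^+$ | capacity shortage |
| $W_q=EQ/\lambda$ | mean waiting time |
| $S=EY$ | mean number of powered instances |

Throughout, we assume
$$1\le\theta\le\rho. \tag{1}$$
In the proofs we take $\mu=1$, so that $\lambda=\rho$ and $\alpha=1/\theta$. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$.

Under any rule, $B+2Q$ rises by at most 2 at arrivals. It falls by at least 1 at rate $B+\alpha Q\ge\alpha(B+2Q)/2$. It is therefore dominated by an infinite-server queue with batches of size 2. Hence the FI and CF chains are positive recurrent, and $L$ has all moments in any stationary regime. Also $B\le L$, so $L$ dominates a Poisson variable of mean $\rho$, and
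$$EI\le\sqrt\rho\qquad\text{if } n_0\le\rho. \tag{2}$$

All systems below are stationary, and the *rate* of an event is its mean number per unit time. The drifts of $L$, $L^2$, and $Z$ have mean zero. Thus $EB=\rho$ and $E[LB]=\rho EL+\rho$, and active instances are powered down at rate $\alpha EQ$. We have
$$L(t)-L(s)=\int_s^t(\rho-B)\,dv+M(t)-M(s), \tag{3}$$
where $M$ has martingale increments of variance $2\rho(t-s)$. By Doob's inequality, the oscillation of $M$ on an interval of length $u$ has mean at most $6\sqrt{\rho u}$.

### 5.2 Cost Function

The cost function of [1] is $C=w_1W_q+w_2S$, with nonnegative weights. Our results, all under (1), are as follows.

**Theorem 1.** *For every $n_0\ge0$, FI satisfies $EQ\lesssim\sqrt\rho\,\theta^{1/4}$.*

**Theorem 2.** *If $n_0\le\rho$, every scale-in rule in a stationary regime satisfies $EQ\gtrsim\sqrt\rho\,\theta^{1/4}$ and*
$$EQ\le S-(\rho-n_0)\le 6EQ .$$

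**Theorem 3.** *If $n_0\le\rho-\sqrt\rho$, CF satisfies $EQ\gtrsim\sqrt{\rho\theta}$.*

The term $w_2(\rho-n_0)$ is paid under every rule. We call $C-w_2(\rho-n_0)$ the *excess cost*. The three theorems immediately give the following.

**Corollary 4.** *If $n_0\le\rho$, then for all weights FI minimizes the excess cost over scale-in rules up to an absolute constant factor. If $n_0\le\rho-\sqrt\rho$, the excess cost of CF is at least an absolute constant times $\theta^{1/4}$ times that of FI.*

### 5.3 Derivation of the Upper Bound

In this section the rule is FI. An *instance* means one powered period of an index, and its *age* is the time since its power-up. The instances form a stack: **while an instance stays powered, so does every instance below it.** Let
$$\gamma=\sqrt{\rho/\theta}\ge1,\qquad F(u)=1+\sqrt{\rho/u}+E\max_{[0,u]}X .$$
Our goal is to prove $F(u)\lesssim\gamma\sqrt u$ for $u\gtrsim\sqrt\theta$.

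First, we bound the number of recent instances in terms of $F$. Fix $u>0$, let $p=1-e^{-\alpha u}$, and define:

- $J(u)$, the number of powered instances of age less than $u$;
- $H$, the number of instances powered up in $(-u,0]$ and still powered at time $2u$;
- $H'$, the number of these $H$ instances that are active at time $u$.

Let $X^*$ be the maximum of $X$ on $[-u,2u]$, and let $\omega$ be the oscillation of $M$ there.

**Lemma 1.** *We have $EJ(u)\le6uF(u)$, $EH'\lesssim F(u)$, and $p\,EH\lesssim F(u)$.*

*Proof.* Observe $J(u)$ at time $u$. If it is positive, let $s$ be the power-up time of the lowest instance counted. On $[s,u]$ we have $Y>0$, so $B=Z$ and $J(u)=L(u)-L(s-)$. By (3), $J(u)$ is at most $\int_0^uX\,dt$ plus the oscillation of $M$ on $[0,u]$. This gives the first bound.

Suppose that $H'\ge1$, and now let $s$ be the power-up time of the lowest of the $H$ instances. Every instance that is active just before $s$ stays active until $2u$. Hence, on $[u,2u]$,
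$$B=Z\ge Z(s-)+H'\ge\rho-X^*+H'.$$
Applying (3) on this interval yields
$$uH'\le uX^*+(Y(u)-Y(2u))^++\omega,$$
which also holds when $H'=0$. By stationarity,
$$E(Y(u)-Y(2u))^+=E(Y(2u)-Y(u))^+\le EJ(u).$$
Since $EX^*\le3F(u)$, the second bound follows.

For the third bound, list in increasing index order the instances of age less than $u$ at time 0. The $H$ survivors form an initial segment of the list. If the $i$-th entry is in setup, let $\xi_i$ indicate that its residual setup time is at most $u$. For all other $i\ge1$, let $\xi_i$ be a fresh Bernoulli($p$) variable. The $\xi_i$ are independent Bernoulli($p$) variables, and
$$H'\ge\sum_{i\le H}\xi_i\ge\frac{pH}2-\zeta,\qquad \zeta=\sup_{j\ge0}\Big(\frac{pj}2-\sum_{i\le j}\xi_i\Big).$$
Now $Ee^{p/2-\xi_i}\le\exp(p/2-p(1-e^{-1}))\le1$. The supermartingale maximal inequality gives $P(\zeta>y)\le e^{-y}$. Therefore $E\zeta\le1$ and $p\,EH\le2EH'+2$. ∎

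Next, let $\Psi(h)$ be the rate of those power-downs of active instances after which $X>h$.

**Lemma 2.** *There are absolute constants $A_0\ge1$ and $A_1$ such that, for $u\ge u_0:=A_0\sqrt\theta$ and $h\ge0$,*
$$F(u)\le2h+12u\Psi(h)+A_1\gamma\sqrt u. \tag{4}$$

*Proof.* Let $d$ be the minimum of $X$ on $[-u,2u]$. If $n_0\ge\rho$, then $d=0$. Otherwise, on the event $d>0$, (3) gives $L(t)-L(-u)\ge ud-\omega$ for all $t\in[0,2u]$. Consequently,
$$H\ge\min_{[0,2u]}Y-Y(-u)\ge ud-\omega-I(-u).$$
The inequality between the two ends is trivial when $d=0$. For $u\ge1$, Lemma 1 and (2) now give
$$Ed\lesssim\frac{F(u)}{pu}+\sqrt{\rho/u}.$$
If $u\ge A_0\sqrt\theta$, then $pu\ge\frac12\min(u,u^2/\theta)\ge A_0/2$. We fix $A_0$ so large that the resulting coefficient of $F(u)$ is at most $1/2$.

The process $(X-h)^+$ increases only at events counted by $\Psi(h)$, each time by at most 1. By stationarity, its mean total variation on $[-u,2u]$ is at most $6u\Psi(h)$. Hence
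$$EX^*\le h+Ed+6u\Psi(h).$$
Insert the bound on $Ed$ into $F(u)\le1+\sqrt{\rho/u}+EX^*$ and move $F(u)/2$ to the left. Since $1+\sqrt{\rho/u}\le2\gamma\sqrt u$ for $u\ge\sqrt\theta$, we obtain (4). ∎

Define
$$\Gamma=\sup_{u\ge u_0}\frac{F(u)}{\sqrt u},$$
which is finite because $X\le\rho$. Let $\Phi(a)$ be the rate at which active instances of age greater than $a$ are powered down.

**Lemma 3.** *We have $EQ\lesssim\theta^{3/4}\Gamma$. For $a\ge12u_0$, we also have $\Phi(a)\lesssim\Gamma/\sqrt a$.*

*Proof.* Let $f(a)$ be the rate of power-ups of instances that will still be powered and in setup at age $a$. The mean number of instances in setup with age at least $a$ is $q(a)=\int_a^\infty f$.

By the definition of $H$, we have $uf(3u)\le EH$. By memorylessness, $f(4u)\le e^{-\alpha u}f(3u)$. For $u\ge u_0$, Lemma 1 therefore gives
$$f(4u)\lesssim\frac{F(u)}{u(e^{\alpha u}-1)}\le\theta\,\Gamma u^{-3/2}.$$
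Thus $q(a)\lesssim\theta\Gamma/\sqrt a$ for $a\ge4u_0$, and
$$EQ\le EJ(4u_0)+q(4u_0)\lesssim\theta^{3/4}\Gamma.$$

Now let $u=a/3\ge4u_0$, and consider an instance counted by $\Phi(a)$. If it was active at age $u$, then it is counted by $H'$ whenever its power-up time lies in $(-u,0]$. Such instances have rate at most $EH'/u$. Otherwise it was activated after age $u$, and such activations have rate $\alpha q(u)$. Both rates are $\lesssim\Gamma/\sqrt u$. ∎

We next show that young active instances are spread out. Fix $a>0$ and integers $z,m\ge1$.

- An instance is *low* if fewer than $z$ instances were in setup just before its power-up.
- An instance is *fresh* if it is active, is not low, and has age at most $a$.
- The system is *crowded* if some $z$ consecutive indices hold at least $m$ fresh instances.

**Lemma 4.** *We have $P(\text{crowded})\le\rho a\binom zm(\alpha a)^m$.*

*Proof.* Fix the observation time $t$. Condition on the past at a time $s\in[t-a,t]$ at which an instance that is not low is powered up, with index $\ell$. Choose distinct instances $v_0,\dots,v_{z-1}$ below it that are in setup at time $s$.

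Fix a set $\mathcal I\subset\{0,\dots,z-1\}$ of size $m$. Let $\mathcal E$ be the event that the new instance survives until $t$ and that all indices $\ell+i$, $i\in\mathcal I$, are active at $t$. We claim that the conditional probability of $\mathcal E$ is at most $(\alpha a)^m$.

A history on $(s,t]$ is a finite list of timed arrivals, departures, and activations, with each activation labelled by its index. Its probability density is
$$\rho^{\#\text{arrivals}}\,\alpha^{\#\text{activations}}\prod_{\text{departures at }v}B(v-)\,\exp\Big(-\int_s^t(\rho+B+\alpha Q)\,dv\Big).$$

Take a history in $\mathcal E$. For each $i\in\mathcal I$ such that $v_i$ is still in setup at $t$, consider the instance that holds index $\ell+i$ at $t$. Reassign its activation to $v_i$. Both instances are powered from that activation until $t$. The new history is therefore feasible, and it has the same paths of $B$ and $Q$ and the same density.

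This map preserves all event times and is injective. Indeed, the reassigned $i$ are exactly those for which index $\ell+i$ is in setup at $t$ in the new history, and each such $v_i$ has a unique activation to give back.

In every new history, all $v_i$ with $i\in\mathcal I$ are activated in $(s,t]$. Their residual setup times are independent exponentials, so this event has probability at most $(\alpha a)^m$. The claim follows.

If the system is crowded at $t$, the lowest fresh instance of a crowded block realizes one such event $\mathcal E$. Sum over the sets $\mathcal I$ and over the arrivals in $[t-a,t]$, whose mean number is $\rho a$. ∎

Finally, we derive the recursion. Let $\varepsilon=1/(64e^2)$ and $h_0=\gamma\sqrt{12u_0/\varepsilon}$. By (1), $h_0\ge\max(48,\rho^{1/4})$.

**Lemma 5.** *There is an absolute constant $A_2$ such that, for $h\ge h_0$,*
$$\Psi(2h)\le\frac{\Psi(h)}8+\frac{A_2\gamma(\Gamma+\gamma)}h. \tag{5}$$

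*Proof.* We may assume $2h<\rho$, since otherwise $\Psi(2h)=0$. Set
$$a=\varepsilon h^2/\gamma^2\ge12u_0,\qquad z=\lceil\rho/h\rceil\le2\rho/h,\qquad m=\lceil h/32\rceil.$$
Then $ez\alpha a/m\le e^{-1}$ and $a\le h^2$. Since $\binom zm\le(ez/m)^m$, Lemma 4 gives
$$P(\text{crowded})\le\rho h^2e^{-h/32}. \tag{6}$$

An *episode* starts when $X$ exceeds $2h$ and no episode is in progress. It ends when $X$ next becomes at most $h$. Between two episodes, $(X-h)^+$ climbs from 0 to more than $h$. The rate $\nu$ of episodes thus satisfies $\nu\le\Psi(h)/h$.

During an episode $B\le\rho-h$. With $r=1-h/\rho$, the drift of $r^L$ is then $r^L(1-r)(B/r-\rho)\le0$. Start from any stopping time in an episode, and let $G$ be the largest drop of $L$ below its current value during the rest of the episode. Conditionally on the past, the maximal inequality gives
$$P(G\ge j)\le r^j,\qquad EG\le\rho/h\le z. \tag{7}$$
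Only the top $G$ of the currently powered instances can be powered down during the rest of the episode.

Every event counted by $\Psi(2h)$ belongs to at least one of five classes.

1. *It starts an episode.* These events have rate $\nu$.

2. *The instance became active during the current episode.* The $j$-th instance from the top is activated at rate at most $\alpha$. By (7), it is then powered down in the same episode with probability at most $r^j$. The total rate is at most $\alpha\rho/h=\gamma^2/h$.

3. *The instance has age greater than $a$.* By Lemma 3, the rate is $\lesssim\gamma\Gamma/h$.

4. *The instance is low.* A low instance always has fewer than $z$ instances in setup below it. Hence at most $z$ low instances are in setup at any time. Low instances are thus activated at rate at most $\alpha z\le2\gamma^2/h$, and active ones are powered down at the same rate.

5. *The instance was fresh at the start of the episode.* If the system was not crowded then, the episode contains at most $m(1+G/z)$ such events. Their conditional mean is at most $2m$. If it was crowded, the conditional mean is at most $\rho/h$.

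A crowded start requires a departure from a crowded state with $B\le\rho$. Crowded starts therefore have rate at most $\rho P(\text{crowded})$. By (6) and $\rho\le h^4$, their contribution to class 5 is at most
$$\frac{\rho^3h^2e^{-h/32}}h\le\frac{h^{14}e^{-h/32}}h\lesssim\frac{\gamma^2}h.$$
Class 1 and the remainder of class 5 contribute at most $(1+2m)\nu\le\Psi(h)/8$, because $h\ge48$. Adding the contributions proves (5). ∎

*Proof of Theorem 1.* Let $\psi=\sup_{h\ge h_0}h\Psi(h)$. It is finite because $\Psi\le\alpha EQ$ and $\Psi(h)=0$ for $h\ge\rho$. For $h\in[h_0,2h_0]$, Lemma 3 gives
$$h\Psi(h)\le2h_0\alpha EQ\lesssim\gamma\Gamma.$$
For $h\ge h_0$, (5) gives
$$2h\Psi(2h)\le\psi/4+2A_2\gamma(\Gamma+\gamma).$$
Together these imply $\psi\le A_3\gamma(\Gamma+\gamma)$ for an absolute constant $A_3$.

Let $A=\max(\sqrt{12/\varepsilon},24A_3)$. For $u\ge u_0$, apply (4) with $h=A\gamma\sqrt u\ge h_0$. We obtain
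$$\frac{F(u)}{\sqrt u}\le(2A+A_1)\gamma+\frac{\Gamma+\gamma}2.$$
Taking the supremum yields $\Gamma\lesssim\gamma$. Lemma 3 now gives $EQ\lesssim\theta^{3/4}\gamma=\sqrt\rho\,\theta^{1/4}$. ∎

### 5.4 Derivation of the Lower Bounds

In this section $n_0\le\rho$, and the rule is arbitrary unless stated otherwise. Let $V(u)$ be the total variation of $Z$ on $[0,u]$. Then $EV(u)=2\alpha uEQ$.

**Lemma 6.** *We have $E|Z-\rho|\le10EQ/\sqrt\theta$ and $EI\le5EQ/\sqrt\theta$.*

*Proof.* Let $u=\sqrt\theta$, $V=V(u)$, and $x=Z(0)-\rho$. Let $\tau$ be the first time at which $Z\le\rho$, truncated at $u$.

If $x>0$, no legacy server is idle on $[0,\tau]$. In this case $B=Z$ there and $L(0)-L(\tau)\le Q(0)+V$. If $x\le0$, then $\tau=0$. In both cases,
$$\int_0^\tau(Z-\rho)\,dt\ge u(x-V)^+.$$
Optional stopping in (3) gives $uE(x-V)^+\le EQ+EV$. Since $EV=2EQ/u$ and $u\ge1$, it follows that $Ex^+\le5EQ/u$.

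Finally, $Ex=EZ-EB=EI\ge0$. Hence $EI\le Ex^+$ and $E|x|\le2Ex^+$. ∎

**Lemma 7.** *Suppose that $EQ\le\rho$ and $u\ge1$. Let $g$ be deterministic, with $|g|\le1$ and $\int_0^ug^2\ge\delta u$. Then $\Xi=\int_0^ug\,dM$ satisfies*
$$E\Xi^+\gtrsim\delta^{3/2}\sqrt{\rho u}.$$

*Proof.* We have $EB^2\le E[LB]\le3\rho^2$. The number of jumps of $M$ on $[0,u]$ therefore has second moment $\lesssim(\rho u)^2$. The Burkholder–Davis–Gundy inequality gives $E\Xi^4\lesssim(\rho u)^2$. Also $E\Xi=0$ and $E\Xi^2\ge2\delta\rho u$. By Hölder's inequality,
$$2E\Xi^+=E|\Xi|\ge\frac{(E\Xi^2)^{3/2}}{(E\Xi^4)^{1/2}},$$
which proves the bound. ∎

*Proof of Theorem 2.* The identity $S=\rho-n_0+EQ+EI$ and Lemma 6 give the bounds on $S$.

For the bound on $EQ$, we may assume $EQ\le\rho$, by (1). Take $u=\sqrt\theta$. Lemma 6 gives $E|B-\rho|\le15EQ/u$ and $E|L-\rho|\le16EQ$. By (3),
$$E|M(u)-M(0)|\le47EQ.$$
Lemma 7 with $g=1$ shows that the left side is $\gtrsim\sqrt{\rho u}=\sqrt\rho\,\theta^{1/4}$. ∎

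*Proof of Theorem 3.* We may assume $EQ\le\eta\sqrt{\rho\theta}$ for a small absolute constant $\eta\le1$ chosen below. In particular, $EQ\le\rho$.

First, we show that the queue often empties. Let
$$\kappa=\sqrt{\alpha-\alpha^2/4},\qquad T=\pi/\kappa,\qquad b(t)=e^{\alpha t/2}\sin\kappa t.$$
Then $b''-\alpha b'+\alpha b=0$, $b(0)=b(T)=0$, and $b'(0)>0>b'(T)$. Up to absolute constants, $T$ equals $\sqrt\theta$, the maximum of $|b|$ on $[0,T]$ equals 1, and that of $|b'|$ equals $\sqrt\alpha$. Since $b(T/2)\ge1$, we also have $\int_0^Tb'^2\ge2/T$.

Let $\widetilde M$ be the number of activations minus $\alpha\int Q\,dt$. Under CF, as long as $Q>0$,
$$dZ=\alpha Q\,dt+d\widetilde M,\qquad dQ=(\rho-Z-\alpha Q)\,dt+dM-d\widetilde M.$$
The drift of $b'Q+b(Z-\rho)$ then vanishes. Define, on all outcomes,
$$\Xi_1=\int_0^Tb'\,dM,\qquad \Xi_2=\int_0^T(b-b')\,d\widetilde M.$$
If $Q$ stays positive on $[0,T]$, then
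$$\Xi_1+\Xi_2=b'(T)Q(T)-b'(0)Q(0)<0. \tag{8}$$

Put $\sigma^2=\rho/\sqrt\theta$. We have $E\Xi_1^2\lesssim\sigma^2$, and Lemma 7 gives $E\Xi_1^+\gtrsim\sigma$. By (1),
$$E\Xi_2^2\lesssim\alpha TEQ\lesssim\eta\sqrt\rho\le\eta\sigma^2.$$
For small enough $\eta$, it follows that $E(\Xi_1+\Xi_2)^+\gtrsim\sigma$. The Cauchy–Schwarz inequality gives $P(\Xi_1+\Xi_2>0)\gtrsim1$. By (8), the first time $\tau\ge0$ at which $Q=0$ satisfies $P(\tau\le T)\gtrsim1$.

Second, we show that an empty queue makes the capacity move. Consider the band $|Z-\rho|\le\sqrt\rho/2$. Inside it $Z>n_0$, so $B=Z\ge\rho-\sqrt\rho/2$.

Generate departures by thinning a Poisson random measure. If $Z$ stays in the band on $[\tau,\tau+1]$, the number of departures there is at least a Poisson variable $P_1$ of mean $\rho-\sqrt\rho/2$. The number of arrivals is a Poisson variable $P_2$ of mean $\rho$. These two variables are independent of each other and of the past at $\tau$. By the central limit theorem, and by compactness for bounded $\rho$,
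$$P(P_1-P_2>\sqrt\rho)\gtrsim1.$$
On this event, staying in the band would give
$$Z(\tau+1)\le L(\tau+1)<L(\tau)-\sqrt\rho=Z(\tau)-\sqrt\rho,$$
which is impossible for two values in the band.

Thus $Z$ is outside the band at some time in $[0,T+1]$ with probability $\gtrsim1$. Using Lemma 6, we conclude that
$$\sqrt\rho\lesssim E|Z(0)-\rho|+EV(T+1)\lesssim EQ/\sqrt\theta.\qquad∎$$

**Summary of the derivation.** Under (1), the mean waiting times are as follows.

| Rule | Legacy capacity | $W_q$ |
|---|---|---|
| FI | any $n_0$ | $\lesssim\lambda^{-1/2}(\alpha\mu)^{-1/4}$ |
| any scale-in rule | $n_0\le\rho$ | $\gtrsim\lambda^{-1/2}(\alpha\mu)^{-1/4}$ |
| CF | $n_0\le\rho-\sqrt\rho$ | $\gtrsim(\lambda\alpha)^{-1/2}$ |

## 6 Implications of the Results

### 6.1 Impacts of the Setup Rate, $\alpha$

Suppose that (1) holds and $n_0\le\rho-\sqrt\rho$. FI and CF power the same number of instances for a given number of jobs, yet their delays differ by a factor $\gtrsim(\mu/\alpha)^{1/4}$. The same factor separates their rates of completed setups, $\alpha EQ$. Although FI discards active instances while jobs wait, it discards fewer in total when $\mu/\alpha$ is large.

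### 6.2 Impacts of the Legacy Capacity, $n_0$

Under (1), the order of the FI delay is the same for all $n_0\in[0,\rho]$. Even a legacy block that covers the entire mean load changes it only by a constant factor. Theorem 2 does not cover $n_0>\rho$, or policies that keep spare instances powered.

### 6.3 Impacts of the Information Used

FI needs only the order in which instances were powered up. That information cannot be replaced by the queue length. Let $n_0=0$, and suppose that a departure seeing $Q=q$ cancels a setup with probability $a_q$, where $a_0=0$, and otherwise powers down an active instance.

**Proposition 5.** *Among these rules, CF minimizes $Q$ stochastically.*

*Proof.* Consider
$$\pi(b,q)\propto\frac{\rho^b}{b!}\prod_{j=1}^q\frac{\rho}{\rho a_j+\alpha j}.$$
Divide the flows into state $(B,Q)=(b,q)$ by $\pi(b,q)$. Arrivals contribute $\rho a_q+\alpha q$. Cancellations and activations together contribute $b$. Power-downs of active instances contribute $\rho(1-a_q)$. The sum is the outflow rate $\rho+b+\alpha q$, so $\pi$ is stationary.

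Every ratio $\pi(b,q+1)/\pi(b,q)$ is smallest when $a_j=1$ for all $j\ge1$. This choice is CF, for which $\pi$ is the product form of [2]. ∎

## 7 Conclusions

We have shown that the choice of instance at scale-in changes the order of the delay in DASA. In the uncapped exponential model, under (1) and for $n_0\le\rho-\sqrt\rho$, cancelling setups first costs at least the square root of the mean setup time. Powering down the newest instance costs its fourth root, and this order is optimal among scale-in rules.

We have not evaluated the absolute constants, so the results do not compare the two rules at the particular parameter values simulated in [1]. Binding limits on instances or buffer size also remain open. Another open problem is the exponent for setup distributions between the exponential case and the deterministic case, where the two rules coincide.
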